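\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Semi-parametric Bayesian Moment Models based on Centered Dirichlet Mixtures:\\ A Bernstein-von Mises Theorem without a True Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liao and Simoni (2013) proposed a Bayesian procedure for partially identified models in which a vector of moments $\phi$ receives its own prior and the mean-zero error density receives a nonparametric prior, such as a Dirichlet mixture of normals. Their frequentist guarantees assume a Bernstein-von Mises theorem for $\phi$. The available theory for such priors requires a regular true density, whereas moment vectors are often discrete or singular.

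We prove the theorem in every fixed dimension and for every distribution with a finite nonsingular covariance matrix. The prior is a centered Dirichlet mixture with a normal base measure. Its kernel covariance can be arbitrarily small, has finite inverse moments, and has a bounded eigenvalue ratio. The result is a local limit theorem: the integrated likelihood of $\phi$ is asymptotically the Gaussian limited information likelihood, uniformly over standard classes of distributions. It therefore also covers priors on $\phi$ that impose over-identifying restrictions or inequalities. For convex moment inequality models, we deduce that the support function credible band has asymptotically exact coverage at almost every $\phi$ where Slater's condition holds and the identified set responds to $\phi$ at first order.

The eigenvalue condition cannot simply be dropped. Under an unrestricted inverse Wishart prior, the Bernstein-von Mises theorem still holds for densities of finite entropy, but it fails for a compactly supported distribution in dimension $100$.
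\end{abstract}

\section{Introduction}

In many partially identified models the data enter only through a vector of moments $\phi=E(X)$, which determines the identified set $\Theta(\phi)$. Economic theory says nothing else about the law of $X$. A Bayesian analysis nevertheless needs a likelihood, and one would like its conclusions to be valid under the moment conditions alone.

One approach replaces the likelihood by a criterion built from the moments. Examples are the limited information likelihood and related quasi-likelihoods (Kim 2002, Chernozhukov and Hong 2003, Liao and Jiang 2010), and the exponentially tilted empirical likelihood (Schennach 2005, Chib, Shin and Simoni 2018). Their Bayesian justifications go through limits of priors (Schennach 2005, Andrews and Mikusheva 2022). A second approach places a proper nonparametric prior on the law of $X$. Liao and Simoni (2013), henceforth LS, develop it for identified sets and give two schemes.\footnote{Numbered references are to the November 2013 version of arXiv:1212.3267.} The first is a Dirichlet process on the law of $X$, which determines the prior of $\phi$ indirectly. Its asymptotics are well understood (Lo 1983, Ray and van der Vaart 2021). The second writes $X=\phi+\epsilon$, lets the researcher choose any prior for $\phi$, and gives the mean-zero density of $\epsilon$ an independent prior such as a Dirichlet mixture of normals. This semi-parametric scheme has a genuine likelihood, and it is the one that accommodates prior information and restrictions on $\phi$.

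The frequentist validity of the second scheme has remained unproved. LS assume a Bernstein-von Mises (BvM) theorem for $\phi$ in their Assumption 5.8. The general semi-parametric theorems (Bickel and Kleijn 2012, Rivoirard and Rousseau 2012, Castillo and Rousseau 2015) expand the likelihood around a true density and require the posterior to concentrate near it. For Dirichlet mixtures, the closest results known to us are the following. Chae, Kim and Kleijn (2019) treat symmetric errors whose true density is itself a normal mixture with scales bounded away from zero. Franssen, Nguyen and van der Vaart (2024) treat correctly specified frailty and errors-in-variables mixtures. Yiu et al. (2025) obtain BvM theorems for flexible priors by correcting the posterior draws, so that the output is no longer the posterior. In moment models there is a more basic obstacle. In leading examples of LS the vector $X$ has \emph{no density at all}, so every distribution in the mixture model is singular with respect to the truth.

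This paper shows that the scheme is valid all the same. For a centered Dirichlet mixture whose kernel prior satisfies Assumption \ref{a:prior}, the only requirement on the true distribution is a finite nonsingular covariance matrix. Moreover, the two approaches above turn out to agree: integrating out the unknown density under one fixed proper prior produces the limited information likelihood in large samples. To our knowledge this is the first BvM theorem for a Dirichlet mixture that assumes neither smoothness nor existence of a true density.

Several ingredients are borrowed. Centering a random mixing distribution, and absorbing its mean into an intercept, is due to Yang, Dunson and Baird (2010) and Li, M\"uller and Lin (2011). The principle that events of exponentially small prior probability stay negligible a posteriori goes back to Schwartz (1965) and Barron, Schervish and Wasserman (1999); see also Kleijn (2021). We extend it, for the events we need, to data whose law is singular with respect to the model. The application to identified sets uses the differentiation theorem of Kirchheim (1994). Other work on Bayesian and frequentist inference for identified sets includes Moon and Schorfheide (2012), Kline and Tamer (2016), Chen, Christensen and Tamer (2018), Giacomini and Kitagawa (2021), and Tamer and Walker (2026).

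Section \ref{s:high} summarizes the results and Section \ref{s:setup} describes the model and the prior. Section \ref{s:phi} studies the posterior of $\phi$, and Section \ref{s:bcs} studies credible sets for $\Theta(\phi)$. Section \ref{s:kernel} examines the role of the kernel prior, and Section \ref{s:concl} concludes. The appendix contains all proofs.

\section{Highlights of the Results}\label{s:high}

\subsubsection*{The integrated likelihood}

Let $\bar X$ and $S_n$ be the sample mean and covariance matrix. Under Assumption \ref{a:prior}, Theorem \ref{t:main} shows that the likelihood of $\phi$, with the error density integrated out, is asymptotically proportional to
\begin{equation}\label{e:lil}
\ell_n^*(\phi)=\exp\left\{-\frac n2(\bar X-\phi)^TS_n^{-1}(\bar X-\phi)\right\}.
\end{equation}
The convergence holds in the supremum norm with any polynomial weight. The statement is deterministic: it applies to every sequence of data sets whose empirical distributions converge, together with their second moments, to a law with nonsingular covariance.

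\subsubsection*{Why no smoothness is needed}

Under a flat prior on $\phi$, and given the latent locations of the observations, $\phi-\bar X$ is exactly the sum of a normal error, a Bayesian bootstrap error for those locations, and a prior term of weight about $1/n$. The first two terms have mean zero however badly the mixture fits. So the semi-parametric bias, which usually calls for smoothness, does not arise. It remains to show that the two variances add up to $S_n/n$, and that no single location dominates. These statements need no rate. We prove them by comparing the data with a slightly smoothed artificial sample.

\subsubsection*{General priors and uniformity}

Because the approximation is pointwise in $\phi$, the prior of $\phi$ need not have a density. It may live on a manifold, as under over-identification, or on a set with boundary, as when $\Theta(\phi)$ is required to be nonempty. The approximation is uniform over distributions with uniformly integrable second moments and uniformly nonsingular covariances (Theorem \ref{t:post}).

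\subsubsection*{Credible sets for the identified set}

Under Slater's condition, the credible band of LS has asymptotically exact coverage at almost every $\phi_0$ at which the set responds to $\phi$ at first order (Theorem \ref{t:bcs}). Linearly independent constraints, unique support points and a differentiable support function are not required.

\subsubsection*{The kernel prior}

Without the bound on the eigenvalue ratio of the kernel, the BvM theorem survives for densities of finite entropy (Theorem \ref{t:entropy}). Under the inverse Wishart prior it can fail otherwise (Theorem \ref{t:fail}).

\section{General Setup}\label{s:setup}

\subsection{The Model}

We observe $D_n=(X_1,\dots,X_n)$ with $X_i\in\R^p$, where $p$ is fixed. The vector $X_i$ collects the functions of the $i$th observation whose means enter the model. Its true law $F$ has mean $\phi_0$ and covariance matrix $\Omega$. Coordinates that are affine functions of the others are removed, so that $\Omega$ is nonsingular. A structural parameter $\theta\in\Theta\subset\R^d$ is restricted by moment inequalities, and
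\begin{equation}\label{e:set}
\Theta(\phi)=\{\theta\in\Theta:\Psi(\theta,\phi)\le0\},\qquad S_\phi(\nu)=\sup_{\theta\in\Theta(\phi)}\nu^T\theta
\end{equation}
are its identified set and support function.

\begin{exm}[Interval regression]\label{x:reg}
An outcome is known to lie in $[Y_1,Y_2]$, and there are $d$ regressors $x$ and $d$ nonnegative instruments $Z$. Following Example A.1 of LS, take $X=(ZY_1,\mathrm{vec}(Zx^T),ZY_2)$, so that $\Theta(\phi)=\{\theta:\phi_1\le\phi_2\theta\le\phi_3\}$. This vector has $d^2+2d$ coordinates and is a polynomial in $2d+2$ variables. For $d\ge2$ its law is singular, however smooth the underlying data are. $\square$
\end{exm}

\begin{exm}[Missing data]
A binary outcome $Y$ is seen only when $M=1$. With $X=(MY,M)$, the identified set for $P(Y=1)$ is $[\phi_1,\phi_1+1-\phi_2]$. Here $X$ takes three values. $\square$
\end{exm}

We write $h(\cdot;\Sigma)$ for the $\N(0,\Sigma)$ density, $\|\cdot\|$ for the Euclidean and operator norms, $|\Sigma|$ for the determinant, and $B(x,r)$ for a closed ball. The empirical distribution is $F_n$, and $S_n=n^{-1}\sum_i(X_i-\bar X)(X_i-\bar X)^T$. Convergence in the quadratic Wasserstein distance $W_2$ is weak convergence together with convergence of second moments. Equivalently, it is convergence of the integrals of all continuous functions of at most quadratic growth (Villani 2009, Theorem 6.9).

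\subsection{Semi-parametric prior scheme}

Fix $\alpha>0$ and a positive definite matrix $V$. Let $H$ be a Dirichlet process with precision $\alpha$ and base measure $\N(0,V)$, and let $m(H)=\int z\,dH(z)$. Independently, let $\Sigma$ have a distribution $\rho$ on the positive definite matrices. The error density is
\begin{equation}\label{e:eta}
\eta(x)=\int h\big(x-z+m(H);\Sigma\big)\,dH(z).
\end{equation}
This is the prior in Example A.3 of LS, with the mean-zero constraint imposed by centering. Given $(\phi,\eta)$, the observations are modeled as i.i.d. with density $\eta(\cdot-\phi)$. If $\phi$ has an independent prior $\pi$, its posterior is
\[
\Pi_n(d\phi)\propto\ell_n(\phi)\,\pi(d\phi),\qquad \ell_n(\phi)=\E\prod_{i=1}^n\eta(X_i-\phi),
\]
where $\E$ integrates over the prior of $(H,\Sigma)$. We call $\ell_n$ the \emph{integrated likelihood}.

\begin{assum}\label{a:prior}
(i) $\rho(\|\Sigma\|<\delta)>0$ for every $\delta>0$, and $\int\|\Sigma^{-1}\|^k\,d\rho<\infty$ for every $k\geq 1$.\\
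(ii) There is $\kappa<\infty$ such that $\|\Sigma\|\,\|\Sigma^{-1}\|\le\kappa$, $\rho$-almost surely.
\end{assum}

The assumption concerns only the prior. It holds for $\Sigma=\sigma^2\Sigma_0$ with $\Sigma_0$ fixed and $\sigma^2$ inverse gamma. It also holds for an inverse Wishart matrix conditioned on having eigenvalue ratio at most $\kappa$, for any $\kappa>1$. The moment condition in (i) makes $\ell_n$ finite, continuous and integrable for every data set, including those with ties.

\section{Bayesian Inference for $\phi$}\label{s:phi}

\subsection{Asymptotic Analysis of the Integrated Likelihood}

Normalize and rescale the integrated likelihood as
\[
M_n=\int\ell_n(\phi)\,d\phi,\qquad q_n(u)=\frac{\ell_n(\bar X+u/\sqrt n)}{n^{p/2}M_n}.
\]
Thus $q_n$ is the posterior density of $\sqrt n(\phi-\bar X)$ under a flat prior. For $r\ge0$ put
\[
[f]_r=\sup_{u\in\R^p}(1+\|u\|)^r|f(u)|.
\]

\begin{thm}\label{t:main}
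Let Assumption \ref{a:prior} hold, and let $F$ be any distribution on $\R^p$ with finite nonsingular covariance matrix $\Omega$. Consider any sequence of non-random data sets, with sizes $n$ tending to infinity, such that $W_2(F_n,F)\to0$. Then for every $r\ge0$,
\[
\big[q_n-h(\cdot;\Omega)\big]_r\to0 .
\]
In particular, this holds almost surely for i.i.d. observations from $F$.
\end{thm}

\begin{remark}
The distribution $F$ may be discrete, supported on a manifold, fractal, or any mixture of these. The same prior works for all $F$ and all $n$. The theorem concerns the mean of the modeled vector and makes no claim about other functionals of $\eta$. Any finite list of moments is covered by including the corresponding functions in $X$.
\end{remark}

\subsection{General Priors and Uniformity}

We now let the data be i.i.d. from a distribution $F^{(n)}$ that may change with $n$. Its mean is denoted by $\phi_{0n}$. The prior $\pi_n$ of $\phi$ may also change with $n$.

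\begin{assum}\label{a:dgp}
The variables $\|X-\phi_{0n}\|^2$, with $X\sim F^{(n)}$, are uniformly integrable. The eigenvalues of the covariance matrices of the $F^{(n)}$ are bounded away from zero.
\end{assum}

\begin{assum}\label{a:pi}
There are constants $b\ge1$ and $k\ge0$ such that, for all large $n$ and all $t\ge1$,
\[
\pi_n\big(B(\phi_{0n},t/\sqrt n)\big)\le b\,t^k\,\pi_n\big(B(\phi_{0n},b/\sqrt n)\big).
\]
\end{assum}

Assumption \ref{a:pi} requires some prior mass within $O(n^{-1/2})$ of the truth, and at most polynomial growth of the mass from there. Let $\Pi_n^*(d\phi)\propto\ell_n^*(\phi)\pi_n(d\phi)$ be the quasi-posterior based on (\ref{e:lil}).

\begin{thm}\label{t:post}
Under Assumptions \ref{a:prior} and \ref{a:dgp}, $[q_n-h(\cdot;S_n)]_r\to^p0$ for every $r\geq 0$. If Assumption \ref{a:pi} also holds, then for every $j\ge0$,
\[
\int\big(1+\sqrt n\|\phi-\phi_{0n}\|\big)^j\,d|\Pi_n-\Pi_n^*|\to^p0
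\quad\text{and}\quad
\frac{\int\ell_n\,d\pi_n}{M_n\int h(\phi-\bar X;S_n/n)\,d\pi_n(\phi)}\to^p1 .
\]
\end{thm}

Since the sequence $F^{(n)}$ is arbitrary, the convergence is uniform over classes of distributions that satisfy the assumptions uniformly. The constant $M_n$ does not depend on $\pi_n$. Hence the Bayes factor between two priors satisfying Assumption \ref{a:pi} also agrees asymptotically with its limited information version.

\begin{cor}[Bernstein-von Mises]\label{c:bvm}
Let Assumption \ref{a:prior} hold, and let the data be i.i.d. from a fixed $F$ with mean $\phi_0$ and finite nonsingular covariance $\Omega$. Let $\phi=g(\beta)$ with $g$ measurable, and let $\phi_0=g(\beta_0)$ for an interior point $\beta_0$ of the domain of $g$. Suppose that $g$ is differentiable at $\beta_0$ with Jacobian $G$, and that $\|g(\beta)-\phi_0\|\ge c\|\beta-\beta_0\|$ for all $\beta$ and some $c>0$. Let $\beta$ have a bounded prior density that is continuous and positive at $\beta_0$. Then, with $I_0=G^T\Omega^{-1}G$,
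\[
\Big\|P_{\sqrt n(\beta-\beta_0)|D_n}-\N\big(I_0^{-1}G^T\Omega^{-1}\sqrt n(\bar X-\phi_0),\;I_0^{-1}\big)\Big\|_{TV}\to^p0 .
\]
\end{cor}

\begin{remark}
For $g(\beta)=\beta$ the limit is $\N(\sqrt n(\bar X-\phi_0),\Omega)$. This is Assumption 5.8 of LS, and it implies their Assumption 5.7. When $\dim\beta<p$ the model is over-identified, and the posterior reproduces the optimally weighted GMM estimator and its variance.
\end{remark}

\begin{remark}
Let $\Phi$ be a compact convex set with nonempty interior, and let $\pi$ have a density on $\Phi$ that is bounded above and away from zero. Then Assumption \ref{a:pi} holds for every sequence $\phi_{0n}\in\Phi$. For interval censored data one may take $\Phi\subset\{\phi_1\le\phi_2\}$, so the approximation of the posterior extends to the point identified boundary $\phi_1=\phi_2$. The theorem does not cover priors whose support stays away from the truth.
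\end{remark}

\section{Bayesian Credible Sets}\label{s:bcs}

Let $d_H$ denote the Hausdorff distance. Let $O\subset\R^p$ be an open set on which $\Theta(\phi)$ is nonempty, compact and locally Lipschitz in $d_H$. Take $\hat\phi=\bar X+o_p(n^{-1/2})$, and let $c_\tau$ be the $1-\tau$ posterior quantile of
\[
J(\phi)=\sqrt n\,d_H\big(\Theta(\phi),\Theta(\hat\phi)\big),
\]
with $J=\infty$ if $\phi$ or $\hat\phi$ lies outside $O$. For convex sets, $J(\phi)=\sqrt n\sup_{\|\nu\|=1}|S_\phi(\nu)-S_{\hat\phi}(\nu)|$, which is the statistic of LS.

Call $\phi_0\in O$ \emph{regular} if there is a seminorm $\|\cdot\|_0$ on $\R^p$ such that
\begin{equation}\label{e:metric}
d_H\big(\Theta(\phi),\Theta(\phi')\big)=\|\phi-\phi'\|_0+o\big(\|\phi-\phi_0\|+\|\phi'-\phi_0\|\big).
\end{equation}
We say that the set \emph{responds at first order} if this seminorm is not identically zero. For a set $A$ write $A^{\epsilon}=A+B(0,\epsilon)$ and $A^{-\epsilon}=\{\theta:B(\theta,\epsilon)\subset A\}$.

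\begin{thm}\label{t:bcs}
(i) Lebesgue almost every $\phi_0\in O$ is regular.

(ii) Let Assumption \ref{a:prior} hold. Let the data be i.i.d. from any $F$ with finite nonsingular covariance, whose mean $\phi_0$ is a regular point at which the set responds at first order. Let $\pi$ have a bounded density that is continuous and positive at $\phi_0$. Then for $\tau\in(0,1)$,
\[
P_{D_n}\Big(d_H\big(\Theta(\phi_0),\Theta(\hat\phi)\big)\le c_\tau/\sqrt n\Big)\to1-\tau .
\]

(iii) In model (\ref{e:set}), let $\Theta$ be compact and convex. Let $\Psi$ be continuous and convex in $\theta$, and locally Lipschitz in $\phi$ uniformly in $\theta$. Then one may take $O=\{\phi:\Psi(\theta,\phi)<0\text{ for some }\theta\in\Theta\}$, and under the conditions of (ii),
\[
\liminf_{n\to\infty}P_{D_n}\Big(\Theta(\hat\phi)^{-c_\tau/\sqrt n}\subset\Theta(\phi_0)\subset\Theta(\hat\phi)^{c_\tau/\sqrt n}\Big)\ge1-\tau .
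\]
\end{thm}

\begin{remark}
Part (i) is Kirchheim's theorem applied to $\phi\mapsto\Theta(\phi)$. Condition (\ref{e:metric}) is weaker than the uniform linear expansion of the support function used by LS. In Example \ref{x:reg} with $d\ge2$, the support function contains the terms $|(\nu^T\phi_2^{-1})_j|$. So at every $\phi_0$ with $\phi_2$ invertible and $\phi_1<\phi_3$, there is a direction $\nu$ for which it is not differentiable in $\phi$.
\end{remark}

\begin{remark}
The null set in (i) depends on the model only. Unlike Theorem \ref{t:post}, the coverage statement is pointwise. The null set contains, for instance, ties between competing bounds, where credible sets are known to lose their frequentist interpretation (Kitagawa et al. 2020).
\end{remark}

\section{Further Results on the Kernel Prior}\label{s:kernel}

The unrestricted inverse Wishart prior satisfies Assumption \ref{a:prior}(i) but not (ii). The next two theorems show that this is harmless for densities of finite entropy, and harmful in general.

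\begin{thm}\label{t:entropy}
Let Assumption \ref{a:prior}(i) hold. Let the data be i.i.d. from a density $f_0$ with mean $\phi_0$, finite covariance $\Omega$, and $\int f_0|\log f_0|<\infty$. Then $\int|q_n-h(\cdot;\Omega)|\to0$ almost surely. The same is true of the posterior density of $\sqrt n(\phi-\bar X)$ under any bounded prior density that is continuous and positive at $\phi_0$.
\end{thm}

\begin{thm}\label{t:fail}
Let $p=100$, let $\alpha$ and $V$ be arbitrary, and let $\rho$ be any inverse Wishart distribution. There are a compactly supported $F$ with nonsingular covariance $\Omega$, a constant $c>0$, and sample sizes $n_k\to\infty$ such that, for i.i.d. data from $F$,
\[
P_{D_{n_k}}\Big(\int|q_{n_k}-h(\cdot;\Omega)|\ge c\Big)\to1 .
\]
\end{thm}

In the counterexample the data form many tight clumps in $99$ coordinates. The kernel collapses onto these clumps while remaining wide in the last coordinate. The number of clusters is then proportional to $n$, and the noise in their locations inflates the posterior variance of $\phi$. Assumption \ref{a:prior}(ii) prevents such a partial collapse. We have not tried to minimize the dimension.

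\section{Conclusion}\label{s:concl}

Under Assumption \ref{a:prior}, a centered Dirichlet mixture of normals gives efficient Bayesian inference on finitely many moments whenever their covariance matrix is finite and nonsingular. In large samples this inference coincides with the limited information approach, for priors on $\phi$ that satisfy Assumption \ref{a:pi}. This supplies the missing foundation for the semi-parametric scheme of LS. Rates of approximation, a growing number of moments, and mixtures with cluster-specific covariances are not treated here.

\appendix
\section*{Appendix}

Throughout, $C$ and $c$ are positive constants that do not depend on $n$ and may change from line to line. If $W_2(F_n,F)\to0$, then $S_n\to\Omega$ and, by uniform integrability, $\max_i\|X_i-\bar X\|=o(\sqrt n)$.

\section{A Representation of the Integrated Likelihood}

Extend the prior by latent locations $z_1,\dots,z_n$ that are i.i.d. from $H$ given $(H,\Sigma)$, and let $\E$ refer to this joint law. For $x=(x_1,\dots,x_n)$ define
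\[
y_i=z_i-\bar z,\qquad e_i=x_i-\bar x-y_i,\qquad \omega=(y_1,\dots,y_n,\Sigma),
\]
\[
S_y=\frac1n\sum_iy_iy_i^T,\qquad R=\frac1n\sum_ie_ie_i^T,\qquad \Gamma=\frac1n\sum_ie_iy_i^T .
\]
Unless stated otherwise, $x$ is the data $X=(X_1,\dots,X_n)$, and then
\begin{equation}\label{e:anova}
S_n=S_y+R+\Gamma+\Gamma^T .
\end{equation}
Put
\begin{equation}\label{e:w}
w_x(\omega)=\int\prod_ih(x_i-\xi-z_i;\Sigma)\,d\xi
=n^{-p/2}\,|2\pi\Sigma|^{-(n-1)/2}\exp\Big\{-\frac n2\tr(\Sigma^{-1}R)\Big\}.
\end{equation}
Let $K$ be the number of distinct $y_i$, and let $\bar y^*$ be the average of the distinct values.

\begin{lem}\label{l:rep}
We have $M_n=\E w_X$. Let $Q_n$ be the probability measure with density $w_X/M_n$ relative to the prior. Then $q_n(u)=\int g_\omega(u)\,dQ_n$ for every $u$, where $g_\omega$ is the continuous density of
\begin{equation}\label{e:U}
U=\Sigma^{1/2}Z_0+(1-B)\sqrt n\sum_i\lambda_iy_i+\Delta,\qquad \Delta=\sqrt n\,B(\bar y^*+\zeta).
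\end{equation}
Here $\omega$ is held fixed, and $Z_0,B,\lambda,\zeta$ are independent, with $Z_0\sim\N(0,I)$, $B\sim\mathrm{Beta}(\alpha,n)$ and $\lambda$ uniform on the unit simplex. Each moment of $\zeta$ is bounded uniformly in $n$ and $\omega$.
\end{lem}

\begin{proof}
By (\ref{e:eta}), $\ell_n(\phi)=\E\prod_ih(e_i+v;\Sigma)$ with $v=\bar X-\phi+m(H)-\bar z$. Since $\sum_ie_i=0$, the product equals $w_X\,h(v;\Sigma/n)$. Integrating over $\phi$ gives $M_n=\E w_X$, and
\[
q_n(u)=\int h\big(u-\sqrt n(m(H)-\bar z);\Sigma\big)\,dQ_n .
\]
Because $w_X$ is a function of $\omega$, the conditional law of $m(H)-\bar z$ given $\omega$ is the same under $Q_n$ as under the prior. We compute that law.

Given $z_1,\dots,z_n$, the measure $H$ is distributed as $(1-B)\sum_i\lambda_i\delta_{z_i}+BH'$, where $H'$ is an independent draw from the prior (Ferguson 1973; see Ray and van der Vaart 2021). Hence $m(H)-\bar z$ is distributed as $(1-B)\sum_i\lambda_iy_i+B(m(H')-\bar z)$.

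Given the pattern of ties, the distinct values $z_1^*,\dots,z_K^*$ are i.i.d. $\N(0,V)$. Their average $\bar z^*$ is $\N(0,V/K)$ and is independent of the differences $z_j^*-\bar z^*$. The pattern of ties and these differences carry the same information as $(y_i)$, and $\bar z=\bar z^*-\bar y^*$. So (\ref{e:U}) holds with $\zeta=m(H')-\bar z^*$. By Jensen's inequality, the moments of $\|m(H')\|$ are at most those of the norm of a $\N(0,V)$ vector.
\end{proof}

Since $E B^k\le C_kn^{-k}$, we have for each $k\ge1$
\begin{equation}\label{e:Delta}
E\|\Delta\|^k\le C_k\,n^{-k/2}\big(1+\max_i\|y_i\|\big)^k .
\end{equation}
We shall also use the inequality $[f(\cdot-v)]_r\le(1+\|v\|)^r[f]_r$, and two facts about continuous log-concave densities on $\R^p$.
\begin{itemize}
\item[(L1)] If such densities $f_n$ converge weakly to a nondegenerate normal density $f$, then $\sup_ue^{\|u\|}|f_n(u)-f(u)|\to0$ (Cule and Samworth 2010, Proposition 2).
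\item[(L2)] Such a density with mean zero and identity covariance is at most $Ce^{-c\|u\|}$, where $C$ and $c$ depend only on $p$ (Fresen 2013, Kim and Samworth 2016).
\end{itemize}
Define
\[
\mathcal G_\epsilon=\Big\{\omega:\ \|\Sigma+S_y-\Omega\|\le\epsilon,\ \ \max_i\|y_i\|\le\epsilon\sqrt n\Big\}.
\]

\begin{lem}\label{l:llt}
If $\Omega$ is nonsingular, then $\lim_{\epsilon\to0}\limsup_n\sup_{\omega\in\mathcal G_\epsilon}[g_\omega-h(\cdot;\Omega)]_r=0$ for every $r\geq0$.
\end{lem}

\begin{proof}
It suffices to treat a deterministic sequence $\omega_n$ with $\Sigma+S_y\to\Omega$ and $\max_i\|y_i\|=o(\sqrt n)$. For $b\in[0,1)$, let $f_{n,b}$ be the density of $\Sigma^{1/2}Z_0+(1-b)\sqrt n\sum_i\lambda_iy_i$. It is log-concave, because linear images and convolutions of log-concave laws are log-concave. It has mean zero and covariance
\begin{equation}\label{e:cov}
\Sigma+(1-b)^2\frac{n}{n+1}S_y .
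\end{equation}
For large $n$ the eigenvalues of this matrix lie in $[c(1-b)^2,C]$. So (L2) gives $[f_{n,b}]_r\le C(1-b)^{-p}$.

Write $\lambda_i=E_i/\sum_jE_j$ with i.i.d. standard exponential $E_i$. As $\sum_iy_i=0$,
\[
\sqrt n\sum_i\lambda_iy_i=\bar E^{-1}n^{-1/2}\sum_i(E_i-1)y_i .
\]
Lindeberg's theorem, applied along subsequences on which $S_y$ converges, shows that $f_{n,b_n}$ converges weakly to $h(\cdot;\Omega)$ whenever $b_n\to0$. By (L1) it converges in $[\cdot]_r$.

Now $g_{\omega_n}=Ef_{n,B}(\cdot-\Delta)$. We have $B\to^p0$, and all moments of $\Delta$ tend to zero by (\ref{e:Delta}). Therefore $[f_{n,B}(\cdot-\Delta)-h(\cdot;\Omega)]_r\to^p0$. This variable is at most $C(1-B)^{-p}(1+\|\Delta\|)^r$, which is bounded in $L^2$ for large $n$. So its expectation tends to zero.
\end{proof}

\section{Proof of Theorem \ref{t:main}}

Assume that $W_2(F_n,F)\to0$. The three lemmas of this section do not use Assumption \ref{a:prior}(ii). For $t>0$, let $f_t$ be the density of $F*\N(0,tI)$ and let $I(t)=\int f_t\log f_t$. This is finite, because $|\log f_t(x)|\le C_t(1+\|x\|^2)$.

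\begin{lem}\label{l:evid}
For every $t>0$, $\liminf_nn^{-1}\log M_n\ge I(t)$.
\end{lem}

\begin{proof}
Let $f_{H,\Sigma}$ be the density of $H*\N(0,\Sigma)$. By (\ref{e:w}), $M_n=\int\E\prod_if_{H,\Sigma}(X_i-\xi)\,d\xi$. The function $x\mapsto\log f_{H,\Sigma}(x-\xi)$ is continuous and bounded in absolute value by $C(1+\|x\|^2)$. This constant is uniform over $(\xi,\Sigma)$ in compact sets and over all $H$ that give mass at least $1/2$ to a fixed ball. Consequently
\[
\frac1n\sum_i\log f_{H,\Sigma}(X_i-\xi)\to L(\xi,H,\Sigma):=\int\log f_{H,\Sigma}(x-\xi)\,dF(x),
\]
and by dominated convergence $L$ is continuous, with the weak topology on $H$.

Choose a positive definite $\Sigma_0$ in the support of $\rho$ with $\|\Sigma_0\|<2t$, and put $H_0=F*\N(0,2tI-\Sigma_0)$. By Jensen's inequality,
\[
L(0,H_0,\Sigma_0)=\int\log f_{2t}\,dF\ge\iint h(v;tI)\log f_t(x+v)\,dv\,dF(x)=I(t).
\]
A Dirichlet process whose base measure has full support charges every nonempty weakly open set (Ghosh and Ramamoorthi 2003, Chapter 3). Thus, for each $\epsilon>0$, the open set $\{L>I(t)-\epsilon\}$ has positive measure under the product of Lebesgue measure and the prior. Fatou's lemma gives $e^{-n(I(t)-\epsilon)}M_n\to\infty$.
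\end{proof}

For $\gamma>0$, let $\mathcal E_\gamma(x)$ be the set of $\omega$ for which the residuals computed from $x$ satisfy at least one of
\[
\|R-\Sigma\|>\gamma\|\Sigma\|,\qquad \|\Gamma\|>\gamma(\|\Sigma\|+\|S_y\|),\qquad \max_i\|e_i\|>\gamma\sqrt{n\|\Sigma\|}.
\]
Outside $\mathcal E_\gamma(X)$, identity (\ref{e:anova}) gives $\|\Sigma+S_y-S_n\|\le5\gamma\|\Sigma+S_y\|$. For $\gamma\le1/10$ this implies $\|\Sigma+S_y\|\le2\|S_n\|$. Also $\|y_i\|\le\|X_i-\bar X\|+\|e_i\|$. Hence for every $\epsilon>0$ there is $\gamma>0$ such that
\begin{equation}\label{e:incl}
\mathcal G_\epsilon^c\subset\mathcal E_\gamma(X)\quad\text{for all large }n.
\end{equation}
Let $N_\gamma(x)=\E[w_x\,1_{\mathcal E_\gamma(x)}]$. This function is symmetric in $x_1,\dots,x_n$, because the $z_i$ are exchangeable.

\begin{lem}\label{l:gauss}
For every $\gamma>0$ there is $c_0>0$ such that, for all large $n$,
\[
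\int_{\|\bar x-\phi_0\|\le1}N_\gamma(x)\,dx\le e^{-c_0n}.
\]
\end{lem}

\begin{proof}
Fix $z_1,\dots,z_n$ and $\Sigma$. Use the integral in (\ref{e:w}), substitute $x_i=\xi+z_i+\Sigma^{1/2}v_i$, and integrate over $\xi$ first. This shows that the integral of $w_x1_{\mathcal E_\gamma(x)}$ over $\|\bar x-\phi_0\|\le1$ is the volume of the unit ball times the probability of the event defining $\mathcal E_\gamma$, when $e_i=\Sigma^{1/2}(v_i-\bar v)$ and the $v_i$ are i.i.d. $\N(0,I)$.

In that case $\|R-\Sigma\|\le\|\Sigma\|\|S_v-I\|$, where $S_v$ is the sample covariance of the $v_i$. The entries of $\Gamma$ are centered normal with variance at most $\|\Sigma\|\|S_y\|/n$. Finally, $\|e_i\|^2\le\|\Sigma\|\|v_i-\bar v\|^2$. Normal and chi-square tail bounds show that the probability is at most $Cne^{-cn}$, with constants depending only on $\gamma$ and $p$. Integrate over the prior.
\end{proof}

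Lemma \ref{l:gauss} is an average over Lebesgue measure. By itself it says nothing about data from a singular law. The next lemma transfers it to the actual data.

\begin{lem}\label{l:transfer}
Let $\gamma,A>0$ and $\mathcal K=\{\omega:\|\Sigma^{-1}\|\le A,\ \tr S_y\le A\}$. There is $c>0$ such that $Q_n(\mathcal K\cap\mathcal E_\gamma(X))\le e^{-cn}$ for all large $n$.
\end{lem}

\begin{proof}
Let $c_0$ be the constant of Lemma \ref{l:gauss} for $\gamma/2$. Fix $t\in(0,1)$, to be chosen below, and draw $X'=(X_1',\dots,X_n')$ i.i.d. from $f_t$. By Lemma \ref{l:gauss}, the variable
\[
1\{\|\bar X'-\phi_0\|\le1\}\,N_{\gamma/2}(X')\Big/\prod_if_t(X_i')
\]
has mean at most $e^{-c_0n}$. Markov's inequality and the law of large numbers give, with probability tending to one,
\begin{equation}\label{e:aux}
N_{\gamma/2}(X')\le\exp\{n(I(t)-c_0/2)\}.
\end{equation}
The empirical distribution of $X'$ converges in $W_2$ to $F*\N(0,tI)$, which is within $\sqrt{pt}$ of $F$. The $W_2$ distance between two empirical distributions of size $n$ is attained by a permutation, and $N_{\gamma/2}$ is symmetric. So for all large $n$ we can fix a point $X'$ that satisfies (\ref{e:aux}) and
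\[
\frac1n\sum_i\|X_i-X_i'\|^2\le2pt .
\]

Let $\omega\in\mathcal K$. Replacing $X$ by $X'$ changes the residuals by vectors whose mean square is at most $2pt$. Moreover $\tr R\le2\tr S_n+2A$ is bounded. By the Cauchy-Schwarz inequality, each of $R$, $\Gamma$, $\tr(\Sigma^{-1}R)$ and $n^{-1/2}\max_i\|e_i\|$ changes by at most $C\sqrt t$, where $C$ does not depend on $t$, $n$ or $\omega$. Also $\|\Sigma\|\ge1/A$. We may therefore choose $t$ so small that
\[
\mathcal K\cap\mathcal E_\gamma(X)\subset\mathcal E_{\gamma/2}(X')\qquad\text{and}\qquad w_X\le e^{c_0n/8}\,w_{X'}\ \text{ on }\mathcal K .
\]
Then (\ref{e:aux}) gives $\E[w_X1_{\mathcal K\cap\mathcal E_\gamma(X)}]\le\exp\{n(I(t)-3c_0/8)\}$. By Lemma \ref{l:evid}, $M_n\ge\exp\{n(I(t)-c_0/8)\}$ for large $n$. Dividing proves the claim with $c=c_0/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
By Lemmas \ref{l:rep} and \ref{l:llt}, it suffices to show that for each $\epsilon>0$,
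\begin{equation}\label{e:goal}
\int_{\mathcal G_\epsilon^c}\big(1+[g_\omega]_r\big)\,dQ_n\to0 .
\end{equation}
Put $s=\|\Sigma\|$ and $a=\tr R$. Assumption \ref{a:prior}(ii) gives $|\Sigma|\ge(s/\kappa)^p$, and hence $[h(\cdot;\Sigma)]_r\le Cs^{-p/2}(1+s)^{r/2}$. The sum of the last two terms of $U$ in (\ref{e:U}) has norm at most $\sqrt n(\max_i\|y_i\|+\|\zeta\|)$, and $\max_i\|y_i\|\le C\sqrt{n(1+a)}$. Together with (\ref{e:w}), this yields
\begin{equation}\label{e:crude}
[g_\omega]_r\le Cn^rs^{-p/2}(1+s+a)^r,\qquad w_X\le\psi^{n-1},\qquad \psi:=(\kappa/s)^{p/2}e^{-a/(2s)}.
\end{equation}
We divide the values of $(s,a)$ into three regions.

\emph{Region 1: $s+a<\delta$.} Since $y_i=X_i-\bar X-e_i$, we have
\[
\|\Sigma+S_y-S_n\|\le\delta+2\sqrt{\delta\tr S_n},\qquad \max_i\|y_i\|\le o(\sqrt n)+\sqrt{n\delta}.
\]
Fix $\delta>0$ so small that this region lies in $\mathcal G_\epsilon$ for large $n$. It does not contribute to (\ref{e:goal}).

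\emph{Region 2: $s+a\ge\delta$, and either $s<1/A$ or $s+a>A$.} Writing $s^{-1}=(s+a)^{-1}(1+a/s)$ shows that
\[
\psi\le C(s+a)^{-p/2}e^{-a/(4s)} .
\]
Fix an integer $j\ge\max(1,2r/p)$. By (\ref{e:crude}), $(1+[g_\omega]_r)\psi^j\le Cn^r$ on $\{s+a\ge\delta\}$. By Lemma \ref{l:evid} there is $L$ with $M_n\ge e^{-Ln}$ for large $n$. If $s+a\geq\delta$ and $s<1/A$, then $a/s\geq A\delta-1$. So we can fix $A$ so large that $\psi\le e^{-L-1}$ throughout Region 2. Its contribution to (\ref{e:goal}) is then at most $Cn^re^{-(L+1)(n-1-j)}e^{Ln}\to0$.

\emph{Region 3: $s\ge1/A$ and $s+a\le A$.} Here $\|\Sigma^{-1}\|\le\kappa A$, $\tr S_y\le2\tr S_n+2A$, and $[g_\omega]_r\le Cn^r$. By (\ref{e:incl}) and Lemma \ref{l:transfer}, the contribution is at most $Cn^re^{-cn}\to0$.

This proves (\ref{e:goal}). For i.i.d. data, $W_2(F_n,F)\to0$ almost surely by the strong law of large numbers.
\end{proof}

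\section{Proofs for the Posterior and the Credible Sets}

\begin{proof}[Proof of Theorem \ref{t:post}]
The function $q_n$ is unchanged when the data are translated. So for the first claim we may assume $\phi_{0n}=0$. By Assumption \ref{a:dgp}, every subsequence has a further subsequence along which $F^{(n)}$ converges in $W_2$ to some $F$ with nonsingular covariance $\Omega$. Coupling each observation optimally with a draw from $F$ shows that $W_2(F_n,F)\to^p0$ along it. Theorem \ref{t:main} holds for all deterministic sequences. Hence for each $\epsilon>0$ there is $\delta>0$ such that $[q_n-h(\cdot;\Omega)]_r<\epsilon$ whenever $n>1/\delta$ and $W_2(F_n,F)<\delta$. Since $S_n\to^p\Omega$, the first claim follows.

Let $\mu_n$ be the image of $\pi_n$ under $v=\sqrt n(\phi-\phi_{0n})$, rescaled so that $\mu_n(B(0,b))=1$. Assumption \ref{a:pi} and summation over dyadic shells give $\int(1+\|v\|)^{-k-1}d\mu_n\le C$. Put $Z_n=\sqrt n(\bar X-\phi_{0n})=O_p(1)$. Relative to $\mu_n$, the posterior and the quasi-posterior have densities proportional to $q_n(v-Z_n)$ and $h(v-Z_n;S_n)$. With $r=j+k+1$,
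\[
\int(1+\|v\|)^j\,|q_n(v-Z_n)-h(v-Z_n;S_n)|\,d\mu_n\le C(1+\|Z_n\|)^r\,[q_n-h(\cdot;S_n)]_r=o_p(1).
\]
In the same way $\int(1+\|v\|)^jh(v-Z_n;S_n)\,d\mu_n=O_p(1)$. Finally,
\[
\int h(v-Z_n;S_n)\,d\mu_n\ge\inf_{\|v\|\le b}h(v-Z_n;S_n),
\]
which is bounded away from zero in probability. Both remaining claims follow by normalizing.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:bvm}]
Let $k=\dim\beta$. The lower bound on $\|g(\beta)-\phi_0\|$ implies that $G$ has rank $k$, and that the prior mass of $B(\phi_0,t/\sqrt n)$ is at most $Ct^kn^{-k/2}$. Differentiability of $g$ and positivity of the prior density show that $B(\phi_0,1/\sqrt n)$ has mass at least $cn^{-k/2}$. So Assumption \ref{a:pi} holds. Both likelihoods depend on $\beta$ only through $\phi$. By Theorem \ref{t:post}, it is therefore enough to consider the quasi-posterior.

Write $\pi_\beta$ for the prior density. The quasi-posterior density of $v=\sqrt n(\beta-\beta_0)$ is proportional to
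\[
h\big(\sqrt n\{g(\beta_0+v/\sqrt n)-\phi_0\}-Z_n;S_n\big)\,\pi_\beta(\beta_0+v/\sqrt n).
\]
For bounded $Z_n$ and for $S_n$ near $\Omega$, this is at most $Ce^{-c\|v\|^2}$. By dominated convergence, it differs in $L^1$ by $o_p(1)$ from $h(Gv-Z_n;\Omega)\pi_\beta(\beta_0)$. The latter is proportional to the stated normal density, and its integral is bounded away from zero in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:bcs}]
(i) Kirchheim (1994, Theorem 2) shows that a Lipschitz map $f$ from $\R^p$ to a metric space admits, at almost every $x$, a seminorm $\|\cdot\|_x$ with
\[
d(f(y),f(z))=\|y-z\|_x+o(\|y-x\|+\|z-x\|).
\]
Cover $O$ by the interiors of countably many closed balls on which $\Theta(\cdot)$ is Lipschitz. Apply this result to $\Theta(\cdot)$ composed with the projection onto each ball.

(ii) Let $Z\sim\N(0,\Omega)$. The seminorm is nonzero and $\Omega$ is nonsingular, so the distribution function of $\|Z\|_0$ is continuous, and is strictly increasing on $[0,\infty)$. By Corollary \ref{c:bvm} and (\ref{e:metric}), the posterior law of $J(\phi)$ converges weakly in probability to the law of $\|Z\|_0$. Thus $c_\tau$ converges in probability to its $1-\tau$ quantile. By the central limit theorem and (\ref{e:metric}), $\sqrt n\,d_H(\Theta(\phi_0),\Theta(\hat\phi))$ converges in distribution to $\|Z\|_0$. This proves the claim.

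(iii) Let $\phi_0\in O$. There are $\theta^\circ\in\Theta$, $s>0$ and a neighborhood of $\phi_0$ on which every component of $\Psi(\theta^\circ,\cdot)$ is at most $-s$ and $\Psi$ is $L$-Lipschitz in $\phi$. Take $\phi,\phi'$ in this neighborhood with $t:=L\|\phi-\phi'\|/s\le1$. If $\theta\in\Theta(\phi)$, convexity shows that every component of $\Psi((1-t)\theta+t\theta^\circ,\phi')$ is at most $L\|\phi-\phi'\|-ts=0$. Hence $d_H(\Theta(\phi),\Theta(\phi'))\le t\operatorname{diam}\Theta$, which is the local Lipschitz property.

For compact convex sets, $d_H(A,A')\le\epsilon$ implies $A'\subset A^\epsilon$. Comparing support functions shows that it also implies $A^{-\epsilon}\subset A'$. Now apply (ii).
\end{proof}

\section{Proofs for Section \ref{s:kernel}}

\begin{proof}[Proof of Theorem \ref{t:entropy}]
Fix $\gamma>0$. Lemma \ref{l:gauss}, Markov's inequality and the Borel-Cantelli lemma give $N_\gamma(X)\le e^{-c_0n/2}\prod_if_0(X_i)$ for all large $n$, almost surely. Also $n^{-1}\sum_i\log f_0(X_i)\to\int f_0\log f_0$ almost surely.

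Relative entropy with respect to $\N(0,I)$ is weakly lower semicontinuous, and the second moments of $f_t$ converge to those of $f_0$ as $t\to0$. Hence $\liminf_{t\to0}I(t)\ge\int f_0\log f_0$. By Lemma \ref{l:evid},
\[
Q_n(\mathcal E_\gamma(X))=N_\gamma(X)/M_n\to0\quad\text{almost surely.}
\]
By (\ref{e:incl}), almost surely $Q_n(\mathcal G_\epsilon^c)\to0$ for every $\epsilon>0$. Apply Lemma \ref{l:llt} with $r=p+1$ on $\mathcal G_\epsilon$, and the bound $\int|g_\omega-h(\cdot;\Omega)|\le2$ elsewhere. This proves the first claim. For the second, multiply $q_n(u)$ by the prior density at $\bar X+u/\sqrt n$ and use dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:fail}]
Let $\rho$ have $k_0$ degrees of freedom and scale matrix $\Lambda$. A change of units multiplies $V$ and $\Lambda$ by the same constant, so we may assume $\|V^{-1}\|\le1/150$.

\emph{Step 1: the distribution.} Let $X=(Y,T)$, where $T=\pm1$ is a fair sign independent of $Y\in\R^{99}$. Start from a finite set $A_0\subset B(0,1/2)$ that lies in no hyperplane, and a radius $r_0\leq 1/4$. Given $A_{k-1}$ and $r_{k-1}$, choose a large multiple $n_k$ of twice the size of $A_{k-1}$. Form a set $A_k$ of $n_k/2$ points by giving each point of $A_{k-1}$ equally many children within distance $r_{k-1}$. Put $r_k=\min(r_{k-1}/2,1/n_k)$. With $n=n_k$, we require:
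\begin{itemize}
\item[$(*)$] For every $16$-dimensional subspace of $\R^{99}$, one can delete at most $n/1000$ points of $A_k$ so that the projections of the others are at mutual distance at least $3n^{-1/8}$.
\end{itemize}
To achieve $(*)$, draw the children one at a time, uniformly in their balls. Fix a subspace. The conditional probability that a child projects within $4n^{-1/8}$ of an earlier one is at most $C'n\cdot n^{-2}$, where $C'$ depends only on $r_{k-1}$. So more than $n/1000$ children do so with probability at most $2^n(C'/n)^{n/1000}$. The projections of rank $16$ have a net of mesh $n^{-1/8}/2$ in operator norm whose size is polynomial in $n$, and $A_k$ has diameter at most $2$. A union bound gives $(*)$ when $n_k$ is large.

Let $Y$ be the limit of a uniformly random line of descent. Its ancestor in $A_k$, called its \emph{cell}, is uniform on $A_k$ and lies within $2r_k\leq 2/n_k$ of $Y$. We have $\|Y\|\le1$, so $\tr S_n\le2$. For small $r_0$ the matrix $\Omega$ is nonsingular.

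From now on $n=n_k$. Let $N_1$ be the number of cells that occur in the sample, and $N_2$ the number of pairs (cell, $T$) that occur. Then $N_1/n\to^p(1-e^{-2})/2$ and $N_2/n\to^p1-e^{-1}$. We may therefore restrict attention to data with
\[
0.43n\le N_1\le0.44n,\qquad N_2\ge0.63n,\qquad |\tr S_n-\tr\Omega|\le0.001.
\]
The estimates below are uniform over such data.

\emph{Step 2: $M_n\ge n^{26n}$ for large $n$.} Under the prior, the ties among the $z_i$ coincide with the cells with probability at least $\alpha^{N_1}/\prod_{i=0}^{n-1}(\alpha+i)\ge C^{-n}n^{-n}$. Let $\Sigma_*=\mathrm{diag}(I_{99}/n,1)$. The event $\Sigma_*\preceq\Sigma\preceq2\Sigma_*$ has prior probability at least $C^{-n}$.

For $\|\xi\|\le1$, require each $\xi+z_j^*$ to lie in the ellipsoid $\Sigma_*^{1/2}B(0,1)$ translated to the point (cell, $0$). Each requirement has probability at least $cn^{-99/2}$. When all of them hold, each kernel in (\ref{e:w}) is at least $cn^{99/2}$. Hence
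\[
M_n\ge C^{-n}n^{-n}n^{99(n-N_1)/2}\ge C^{-n}n^{26.7n}.
\]

\emph{Step 3: two negligible events.} Fix $\Sigma$ and a pattern of ties with $K$ blocks. In each block, bound all kernels but one by $|\Sigma|^{-1/2}$. Integrating the remaining kernel over $z_j^*$ gives $h(X_i-\xi;\Sigma+V)\le C$, and one of these factors integrates to one over $\xi$. So the conditional mean of $w_X$ is at most $C^n|\Sigma|^{-(n-K)/2}$. The determinant of a Wishart matrix is a constant times a product of $p$ independent chi-square variables. Hence $\int|\Sigma|^{-j/2}d\rho\le C^nn^{50j}$ for $0\le j\le n$, and
\[
\E\big[w_X1\{K>0.53n\}\big]\le C^nn^{23.5n}.
\]

Let $\mathcal A$ be the event that the $99\times99$ block of $R$ belonging to $Y$ has at least $16$ eigenvalues not exceeding $n^{-1/3}$. Outside $\mathcal A$, interlacing shows that $R$ has at least $84$ eigenvalues above $n^{-1/3}$. So $|R+\Lambda/n|\ge cn^{-28-16}$. Integrating (\ref{e:w}) against $\rho$ gives at most $C^n|R+\Lambda/n|^{-(k_0+n-1)/2}$. Hence
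\[
\E\big[w_X1_{\mathcal A^c}\big]\le C^nn^{22n}.
\]
By Step 2, $Q_n(\mathcal A\cap\{K\le0.53n\})\to1$.

\emph{Step 4: on this event, $K\ge0.42n$ and $\tr R\ge0.09$.} Let $P$ be the projection onto the span of $16$ of the eigenvectors just described. Then $\sum_i\|Pe_i\|^2\le16n^{2/3}$, so only $o(n)$ observations have $\|Pe_i\|\ge n^{-1/8}$. Discard them, together with the observations whose cells are deleted in $(*)$.

If $z_i=z_j$, then $X_i-X_j=e_i-e_j$. By $(*)$, two remaining observations in different cells therefore have different latent locations. Thus $K\ge N_1-n/1000-o(n)\ge0.42n$.

Next discard also the observations whose residual has last coordinate at least $1$ in absolute value. There are at most $n\tr R$ of them. Two remaining observations with different values of $T$ now have different latent locations as well. Thus
\[
0.53n\ge K\ge N_2-2n/1000-o(n)-n\tr R,
\]
which gives $\tr R\ge0.09$ for large $n$.

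\emph{Step 5: the variances do not add up.} Under $Q_n$, given $\Sigma$ and the pattern of ties, $(z_1^*,\dots,z_K^*)$ has a normal density proportional to $e^{-\Upsilon}$, where
\[
\Upsilon=\frac n2\tr(\Sigma^{-1}R)+\frac12\sum_jz_j^{*T}V^{-1}z_j^* .
\]
Consider the linear vector field $\chi$ with components $\chi_j=\Sigma(z_j^*-\bar z^*)$. Put $W=\sum_j(z_j^*-\bar z^*)(z_j^*-\bar z^*)^T$, which satisfies $W\preceq nS_y$. Then
\[
\Xi:=\chi\cdot\nabla\Upsilon-\operatorname{div}\chi=-n\tr\Gamma+\tr(V^{-1}\Sigma W)-(K-1)\tr\Sigma .
\]
Integration by parts gives the conditional moments $E\,\Xi=0$ and
\[
E\,\Xi^2=E[\chi^T(\nabla^2\Upsilon)\chi]+\tr\big((D\chi)^2\big)
=E\big[n\tr(\Sigma S_y)+\tr(\Sigma V^{-1}\Sigma W)\big]+(K-1)\tr(\Sigma^2).
\]
Note that $|\tr(V^{-1}\Sigma W)|\le n(\tr\Sigma)(\tr S_y)/150$. If $\tr\Sigma\le3$, then (\ref{e:anova}) and $E\,\Xi=0$ give
\[
E\tr S_y\le2-2E\tr\Gamma\le8+0.04\,E\tr S_y .
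\]
So $E\tr S_y\le9$ and $E\,\Xi^2\le Cn$.

In the rest of this step, $o_p(1)$ refers to $Q_n$. Given $(y_i)$, the matrix $\Sigma$ is inverse Wishart with $k_0+n-1$ degrees of freedom and scale $\Lambda+nR$. Hence $\Sigma\succeq(1-o_p(1))R$. Put $v(\omega)=\tr(\Sigma+S_y)$. On $\{v(\omega)\le3\}$, these facts and Step 4 give $\tr\Sigma\ge\tr R-o_p(1)$ and $-\tr\Gamma\ge(0.42-0.02)\tr\Sigma-o_p(1)$. By (\ref{e:anova}),
\[
v(\omega)-\tr S_n=\tr\Sigma-\tr R-2\tr\Gamma\ge0.072-o_p(1).
\]
On $\{v(\omega)>3\}$ the left side is at least $1$. Therefore $Q_n(v(\omega)\ge v_0)\to1$, where $v_0=\tr\Omega+0.07$.

\emph{Step 6: conclusion.} Let $v(\omega)\ge v_0$, and let $U$ be as in (\ref{e:U}). By (\ref{e:cov}), $E\|U\|^2\ge(1-o(1))v(\omega)$ uniformly in $\omega$. By (L2), (\ref{e:Delta}) and the bound $\max_i\|y_i\|^2\le nv(\omega)$, we have $E\|U\|^4\le Cv(\omega)^2$. Apply the inequality $\min(x,L)\ge x-x^2/L$ to $x=\|U\|^2v_0/v(\omega)\le\|U\|^2$. This gives
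\[
E\min(\|U\|^2,L)\ge v_0-o(1)-Cv_0^2/L .
\]
Fix $L$ large. By Lemma \ref{l:rep}, $\int\min(\|u\|^2,L)\,q_n(u)\,du\ge\tr\Omega+0.05$ for large $n$. The same integral under $\N(0,\Omega)$ is at most $\tr\Omega$. Hence $\int|q_n-h(\cdot;\Omega)|\ge0.05/L$.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, I. and Mikusheva, A. (2022). Optimal decision rules for weak GMM. \emph{Econometrica} 90.

Barron, A., Schervish, M. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. \emph{Annals of Statistics} 27.

Bickel, P. and Kleijn, B. (2012). The semiparametric Bernstein-von Mises theorem. \emph{Annals of Statistics} 40.

Castillo, I. and Rousseau, J. (2015). A Bernstein-von Mises theorem for smooth functionals in semiparametric models. \emph{Annals of Statistics} 43.

Chae, M., Kim, Y. and Kleijn, B. (2019). The semi-parametric Bernstein-von Mises theorem for regression models with symmetric errors. \emph{Statistica Sinica} 29.

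Chen, X., Christensen, T. and Tamer, E. (2018). Monte Carlo confidence sets for identified sets. \emph{Econometrica} 86.

Chernozhukov, V. and Hong, H. (2003). An MCMC approach to classical estimation. \emph{Journal of Econometrics} 115.

Chib, S., Shin, M. and Simoni, A. (2018). Bayesian estimation and comparison of moment condition models. \emph{Journal of the American Statistical Association} 113.

Cule, M. and Samworth, R. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. \emph{Electronic Journal of Statistics} 4.

Ferguson, T. (1973). A Bayesian analysis of some nonparametric problems. \emph{Annals of Statistics} 1.

Franssen, S., Nguyen, J. and van der Vaart, A. (2024). The Bernstein-von Mises theorem for semiparametric mixtures. arXiv:2412.00219.

Fresen, D. (2013). A multivariate Gnedenko law of large numbers. \emph{Annals of Probability} 41.

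Ghosh, J. and Ramamoorthi, R. (2003). \emph{Bayesian Nonparametrics}. Springer.

Giacomini, R. and Kitagawa, T. (2021). Robust Bayesian inference for set-identified models. \emph{Econometrica} 89.

Kim, A. and Samworth, R. (2016). Global rates of convergence in log-concave density estimation. \emph{Annals of Statistics} 44.

Kim, J.-Y. (2002). Limited information likelihood and Bayesian analysis. \emph{Journal of Econometrics} 107.

Kirchheim, B. (1994). Rectifiable metric spaces: local structure and regularity of the Hausdorff measure. \emph{Proceedings of the American Mathematical Society} 121.

Kitagawa, T., Montiel Olea, J., Payne, J. and Velez, A. (2020). Posterior distribution of nondifferentiable functions. \emph{Journal of Econometrics} 217.

Kleijn, B. (2021). Frequentist validity of Bayesian limits. \emph{Annals of Statistics} 49.

Kline, B. and Tamer, E. (2016). Bayesian inference in a class of partially identified models. \emph{Quantitative Economics} 7.

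Li, Y., M\"uller, P. and Lin, X. (2011). Center-adjusted inference for a nonparametric Bayesian random effect distribution. \emph{Statistica Sinica} 21.

Liao, Y. and Jiang, W. (2010). Bayesian analysis in moment inequality models. \emph{Annals of Statistics} 38.

Liao, Y. and Simoni, A. (2013). Semi-parametric Bayesian partially identified models based on support function. arXiv:1212.3267.

Lo, A. (1983). Weak convergence for Dirichlet processes. \emph{Sankhy\=a A} 45.

Moon, H. and Schorfheide, F. (2012). Bayesian and frequentist inference in partially identified models. \emph{Econometrica} 80.

Ray, K. and van der Vaart, A. (2021). On the Bernstein-von Mises theorem for the Dirichlet process. \emph{Electronic Journal of Statistics} 15.

Rivoirard, V. and Rousseau, J. (2012). Bernstein-von Mises theorem for linear functionals of the density. \emph{Annals of Statistics} 40.

Schennach, S. (2005). Bayesian exponentially tilted empirical likelihood. \emph{Biometrika} 92.

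Schwartz, L. (1965). On Bayes procedures. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 4.

Tamer, E. and Walker, C. (2026). Nonparametric Bayesian inference for partially identified discrete response models. arXiv:2608.25814.

Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.

Yang, M., Dunson, D. and Baird, D. (2010). Semiparametric Bayes hierarchical models with mean and variance constraints. \emph{Computational Statistics and Data Analysis} 54.

Yiu, A., Fong, E., Holmes, C. and Rousseau, J. (2025). Semiparametric posterior corrections. \emph{Journal of the Royal Statistical Society, Series B} 87.

\endgroup
\end{document}
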